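# Dual Coordinate Ascent Converges Linearly for Every Convex Loss on All but $d$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear rate of Stochastic Dual Coordinate Ascent (SDCA) requires smooth losses and deteriorates with the condition number. We show that in dimension $d$ both restrictions are due to about $d$ examples. Given arbitrary convex losses, a variant of SDCA makes polylogarithmically many passes over the data, plus $\mathrm{poly}(d)$ further work. It returns a high-accuracy minimizer of the objective with $d$ examples deleted and the other weights barely changed. For linear predictors, the passes take time nearly linear in the number of nonzero entries. More generally, $\tilde O(d/k)$ passes leave $k$ exceptional examples. For $\sqrt d\le k\le d$ we prove that this trade-off is optimal, up to logarithms, among all randomized algorithms with subgradient and proximal access to the losses.

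## 1 Introduction

Let $\phi_1,\dots,\phi_n:\mathbb R^d\to\mathbb R$ be convex $L$-Lipschitz losses, one per training example, and let $\lambda>0$. We study the minimization of
$$P(w)=\frac1n\sum_{i=1}^n\phi_i(w)+\frac\lambda2\|w\|^2 .$$
Linear predictors, where $\phi_i(w)=\psi_i(x_i^\top w)$, give SVM, logistic regression and quantile regression. General $\phi_i$ also cover multiclass and structured prediction. A *query* returns the value and a subgradient of one loss at one point, and a *pass* is $n$ queries. The notation $\tilde O$ hides factors polylogarithmic in $n,d,L,1/\lambda$, the inverse accuracy and the inverse failure probability.

Shalev-Shwartz and Zhang [1] analyzed SDCA, which repeatedly picks a random example and maximizes the dual objective
$$D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=\frac1{\lambda n}\sum_{i=1}^n\alpha_i,$$
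over that example's variable $\alpha_i$. The duality gap falls below $\epsilon$ after $\tilde O(n+1/(\lambda\gamma))$ steps for $(1/\gamma)$-smooth losses, and after $\tilde O(n+L^2/(\lambda\epsilon))$ steps in general. These bounds give high accuracy in a few passes only for smooth, well-conditioned problems. The same paper observed that the kink of the hinge loss often matters for few examples, and proved faster rates in terms of the number of examples near the margin. Those rates still depend on the data and on $\lambda$.

We show that the slowdown is always due to a few examples, and that an algorithm can find them. For weights $u\in\mathbb R^n_+$, let
$$P_u(w)=\frac1n\sum_{i=1}^nu_i\phi_i(w)+\frac\lambda2\|w\|^2 .$$

**Definition 1.** A vector $w$ has *backward error* $k$ at accuracy $\epsilon$ if $P_u(w)-\min P_u\le\epsilon$ for some $u\ge0$ with $\|u-\mathbf 1\|^2\le k$.

Deleting $k$ examples costs $k$ in this measure, while a bootstrap resample costs about $n$. Backward error of order $d$ is the scale of statistical noise: in a regular model, the minimizers for such weights form the usual confidence region [2].

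We prove the following.

- For all convex losses and $1\le k\le d$, backward error $O(k)$ is reached with $\tilde O(nd/k+d^2k^2)$ queries. The dependence on $\epsilon$, $\lambda$ and $L$ is polylogarithmic.
- For linear predictors whose data have $\mathrm{nnz}\ge n$ nonzero entries, the case $k=d$ takes time $\tilde O(\mathrm{nnz}+\mathrm{poly}(d))$.
- With $\tilde O(nd/k)$ queries and no additive term, one can make the duality gap at most $\epsilon$ outside $k$ examples.
- For $n\ge d$, both tasks require $n\min\{d/k,\sqrt d\}$ queries, up to logarithmic factors.

Thus $d$ exceptional examples is the threshold for polylogarithmically many passes. The results are theoretical. The $\mathrm{poly}(d)$ overhead is large, and we report no experiments.

## 2 Related Work

Accelerated SDCA [3] needs $\tilde O(n+L\sqrt{n/(\lambda\epsilon)})$ steps, which is optimal in sufficiently high dimension [4]. For non-smooth losses, Luo and Tseng [5] give a linear rate whose constant depends on the data matrix. Chen et al. [6] reach the accuracy needed for inference in logarithmically many passes, using local strong convexity of the population objective. We assume nothing of either kind.

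Cutting-plane methods (see [7]) have no polynomial dependence on the conditioning, but make $\tilde O(d)$ passes. Dong et al. [8] need $\tilde O(\sum_id_i)$ queries when $\phi_i$ depends on $d_i$ coordinates, which is again $nd$ for general losses.

Explicit linear programs, such as $\ell_1$ regression, can be solved in time $\tilde O(\sqrt d\,(\mathrm{nnz}+d^2))$ [9] or $\tilde O(nd+d^{2.5})$ [10]. High accuracy in time $\tilde O(\mathrm{nnz}+\mathrm{poly}(d))$ is known for particular losses, such as least squares [11] and $\ell_p$ regression with $1<p\le2$ [12]. These algorithms solve the unmodified problem. Ours covers every convex loss in exchange for a backward error, which Theorem 3 shows to be unavoidable in the query model. Backward error has also been used recently to remove the condition number from linear system solvers; see [13].

For feasibility problems, allowing a few violated constraints is classical. It underlies Clarkson's algorithm [14], and the bound $\tilde O(nd/k)$ follows by testing the iterates of a cutting-plane learner [15] on random constraints. That argument does not extend directly to sums, where every example influences the optimum and a small sample gives no valid cut.

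Our algorithm borrows several ideas. Dual variables are affine minorants, as in [16], and they are extracted from a sequence of cuts, as in [17]. Centroids of log-concave densities appear in a robust search procedure in [18]. The protected set is built by a greedy form of online row sampling [19]. The lower bound uses random rotations [4], chain links assigned to random examples [20], and a wall that hides the instance from distant queries [21]. Its new component is a graph of chains at many scales that withstands deletions.

The table compares query complexities, without logarithmic factors.

| Method | Guarantee | Queries |
|---|---|---|
| SDCA [1] | duality gap | $n+L^2/(\lambda\epsilon)$ |
| Accelerated SDCA [3] | primal | $n+L\sqrt{n/(\lambda\epsilon)}$ |
| Cutting planes [7, 8] | primal | $nd$ |
| Theorem 1 | backward error $O(k)$ | $nd/k+d^2k^2$ |
| Theorem 2 | duality gap outside $k$ examples | $nd/k$ |
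| Theorem 3 (lower bound) | either of the last two | $n\min\{d/k,\sqrt d\}$ |

## 3 Basic Results

We normalize the problem much as in [1].

1. Each $\phi_i$ is convex and $L$-Lipschitz, with $L\ge1$.
2. Each $\phi_i$ is nonnegative, and $\phi_i(0)\le1$.
3. We have $\lambda\le1$. The accuracy $\epsilon$ and the failure probability $\delta$ are at most $1/2$.

Put $\Lambda=\log\big(ndL/(\lambda\epsilon\delta)\big)$ and $m=8\lceil Cd\Lambda\rceil$, where $C$ is a large absolute constant.

A *state* consists of weights $u$ and affine functions $a_i(w)=b_i-\alpha_i^\top w$ with $a_i\le\phi_i$ and $\|\alpha_i\|\le L$. The condition $a_i\le\phi_i$ says that $b_i\le-\phi_i^*(-\alpha_i)$, so the $\alpha_i$ are dual variables. A state defines the lower model
$$Q(w)=\frac1n\sum_iu_ia_i(w)+\frac\lambda2\|w\|^2=\underline D+\frac\lambda2\|w-\hat w\|^2,\qquad \hat w=\frac1{\lambda n}\sum_iu_i\alpha_i .$$
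Its minimum $\underline D$ is the *dual value*, and $\underline D\le\min P_u$. The duality gap splits over the examples:
$$P_u(w)-\underline D=\sum_iG_i(w)+\frac\lambda2\|w-\hat w\|^2,\qquad G_i(w)=\frac{u_i}n\big(\phi_i(w)-a_i(w)\big)\ge0. \tag{1}$$

Given a level $\Gamma>0$ and sampling probabilities $p_i$, call a point $z$ *acceptable* if
$$\sum_i\min\{G_i(z),\,p_i\Gamma\}\le4\Gamma,\qquad\text{and}\qquad G_i(z)\le\Gamma\ \text{ whenever }p_i=1. \tag{2}$$
Call $z$ a *center* of a probability distribution if every closed halfspace containing $z$ has mass at least $1/4$. The mean of a log-concave distribution is a center [22].

The next procedure either increases the dual value or finds an acceptable point.

> **Procedure Epoch$(\Gamma,p)$**
>
> **Let** $B=\{w:\frac\lambda2\|w-\hat w\|^2\le\Gamma\}$ and $V_0=0$.
>
> **For** $t=1,\dots,m$:
> 1. Let $z_t\in B$ be a center of the density proportional to $e^{-V_{t-1}}$ on $B$.
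> 2. Form $S_t$ by including each $i$ independently with probability $p_i$.
> 3. For $i\in S_t$, query $\phi_i$ at $z_t$, and let $a_{i,t}$ be the resulting tangent.
> 4. Let $\Delta_t=\sum_{i\in S_t}\frac{u_i}{np_i}(a_{i,t}-a_i)$ and $V_t=V_{t-1}+\max\{\Delta_t,0\}/\Gamma$.
> 5. Call round $t$ a *hit* if $\Delta_t(z_t)\ge\Gamma$.
>
> **If** there are at least $m/8$ hits, take a dual step:
> - Maximize $\min_w\big[Q(w)+\frac1{2m}\sum_t\theta_t\Delta_t(w)\big]$ over $\theta\in[0,1]^m$, to accuracy $\Gamma/400$.
> - For every $i$, set $a_i\leftarrow a_i+\sum_{t:\,i\in S_t}\frac{\theta_t}{2mp_i}(a_{i,t}-a_i)$.
>
> **Otherwise**, draw $\lceil C\Lambda\rceil$ of the points $z_t$ independently and uniformly. Test each by a full pass, and return an acceptable one.

The main procedure lowers the level geometrically. At each level it deletes the examples whose gap is too large. It compensates for their dual variables by reweighting a protected set $H$, whose members are queried in every round.

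> **Procedure Trimmed-SDCA$(k,\eta)$**
>
> **Let** $u=\mathbf 1$, $a_i=0$, $J=\lceil\log_2(11/\epsilon)\rceil$, $\bar p=\min\{1,4J/k\}$ and $\tau=(\eta/2k)^2$.
>
> **For** $\Gamma=2^{-1},2^{-2},\dots,2^{-J}$:
> 1. Repeat the following until Epoch returns a point $z$.
>    - Start with $H=\emptyset$ and $A=\lambda\Gamma I$, and scan the examples with $u_i>0$. Whenever $\alpha_i^\top A^{-1}\alpha_i>\tau/2$, add $i$ to $H$ and add $\alpha_i\alpha_i^\top$ to $A$. An estimate within a factor of two suffices for this test.
>    - Set $p_i=1$ on $H$ and $p_i=\bar p$ elsewhere, and call Epoch$(\Gamma,p)$.
> 2. Let $F=\{i:G_i(z)>p_i\Gamma\}$ and $r=\sum_{i\in F}u_i\alpha_i$.
> 3. Set $u_i\leftarrow0$ for $i\in F$, and $u_i\leftarrow u_i+\alpha_i^\top A^{-1}r$ for $i\in H$.
>
> **Output** the last point $w=z$ and the final state.

**Theorem 1.** *Let $1\le k\le d$ and $0<\eta\le1/2$. With probability at least $1-\delta$, Trimmed-SDCA makes*
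$$O\!\left(\Lambda^3\Big(\frac{nd}k+\frac{d^2k^2}{\eta^2}\Big)\right)$$
*queries, and its output satisfies*
$$P_u(w)-\min P_u\le P_u(w)-\underline D\le\epsilon .$$
*The set $E=\{i:u_i=0\}$ has at most $k$ elements, and $\sum_{i\notin E}(u_i-1)^2\le\eta^2$. In particular, $w$ has backward error $k+\eta^2$ at accuracy $\epsilon$.*

*The procedure can be implemented with $O(\Lambda^3nd^2/k)+\mathrm{poly}(d,\Lambda,1/\eta)$ arithmetic operations. For linear predictors, the first term becomes $O(\Lambda^3\,\mathrm{nnz}\cdot d/k)$.*

**Remark 1.** Take $k=d$ and $\eta=1/2$. For $n\ge d^4$ the number of passes is $O(\Lambda^3)$, whatever the smoothness of the losses or the geometry of the data. As with SDCA, a computed duality gap certifies the output.

**Remark 2.** Optimization error should be compared with estimation error [1, 23]. By Cauchy–Schwarz, the output satisfies, for every $v$,
$$P(w)-P(v)\le\epsilon+\sqrt{\frac{k+1}n}\;\Big(\frac1n\sum_i\big(\phi_i(w)-\phi_i(v)\big)^2\Big)^{1/2}.$$
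The last term has the form of the standard variance-dependent bound on estimation error, with $k+1$ in place of $d$. It therefore shrinks along with that bound on easy distributions.

## 4 Freezing Instead of Deleting

The additive term in Theorem 1 pays for the protected set. It disappears if we freeze the dual variables of the exceptional examples. For $E\subseteq\{1,\dots,n\}$, define
$$\mathrm{Gap}_E(w,\alpha)=\frac1n\sum_{i\notin E}\big(\phi_i(w)+\phi_i^*(-\alpha_i)+\alpha_i^\top w\big)+\frac\lambda2\|w-w(\alpha)\|^2 .$$
Every term is nonnegative, and $\mathrm{Gap}_\emptyset(w,\alpha)=P(w)-D(\alpha)$.

> **Procedure Frozen-SDCA$(k)$**
>
> Run Trimmed-SDCA with $H=\emptyset$ and $u=\mathbf 1$ throughout. In place of step 3, add $F$ to $E$, and for each $i\in F$ replace the loss $\phi_i$ by its current minorant $a_i$.

**Theorem 2.** *Let $1\le k\le d$. With probability at least $1-\delta$, Frozen-SDCA makes $O(\Lambda^3nd/k)$ queries and returns $w,\alpha,E$ with*
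$$|E|\le k,\qquad D(\alpha)\ge0,\qquad \mathrm{Gap}_E(w,\alpha)\le\epsilon. \tag{3}$$
*Moreover, $P(w)-\min P\le2\epsilon+8k^2L^2/(\lambda n^2)$. The operation counts of Theorem 1 hold, with additive term $\mathrm{poly}(d,\Lambda)$.*

**Remark 3.** Choose $k$ to be $n\sqrt{\lambda\epsilon}/L$, rounded and clipped to $[1,d]$; note that $k=1$ freezes nothing. This gives ordinary primal sub-optimality $O(\epsilon)$ with $\tilde O(n+dL/\sqrt{\lambda\epsilon})$ queries. For $n\gg d^2$, the second term is smaller than that of accelerated SDCA.

## 5 Optimality of the Trade-off

For the lower bound we also allow proximal queries, which return $\operatorname{argmin}_w\{\phi_i(w)+\frac\beta2\|w-x\|^2\}$ for any $x$ and $\beta>0$. An exact SDCA step is such a query. The algorithm may be randomized, may choose examples adaptively, and may use unlimited computation. Subgradient queries return the subgradient of least norm.

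**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge d\ge2$ and $k\ge1$ be integers, let $\lambda=\epsilon=n^{-6}$, and suppose that*
$$\ell:=\left\lfloor\frac{c\,\min\{d/k,\sqrt d\}}{\log^5n}\right\rfloor\ge1 .$$
*For every algorithm that makes at most $\ell n/3$ queries, there are losses satisfying the assumptions of Section 3 with $L=1$ on which, with probability at least $3/4$, its output $w$ fails both guarantees:*

- *$w$ does not have backward error $k$ at accuracy $\epsilon$;*
- *no pair $\alpha,E$ satisfies (3) together with $w$.*

**Remark 4.** For $\sqrt d\le k\le d$, Theorem 2 is therefore optimal up to logarithmic factors for all $n\ge d$, and Theorem 1 is optimal for $n\ge dk^3$. For $k<\sqrt d$ our upper and lower bounds do not meet.

**Remark 5.** The case $k=1$ shows that the deletions in Theorem 1 cannot be dispensed with. Polylogarithmically many passes force a backward error of $d/\mathrm{polylog}(n)$.

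## 6 Examples

### Linear predictors

Here $\alpha_i$ is a multiple of $x_i$, so each minorant is stored as two scalars.

For SVM, $\phi_i(w)=\max\{0,1-y_ix_i^\top w\}$ and $\alpha_i=\beta_iy_ix_i$ with $\beta_i\in[0,1]$. The $i$-th summand of $\mathrm{Gap}_E$ is
$$\max\{0,1-y_ix_i^\top w\}-\beta_i(1-y_ix_i^\top w).$$
Theorem 2 thus gives a dual feasible point for which complementary slackness holds, to accuracy $\epsilon$, on all but $k$ examples. It needs no bound on the number of examples near the margin.

For absolute deviation, $\phi_i(w)=|x_i^\top w-y_i|$, the summand vanishes if $y_i$ is replaced by $x_i^\top w$. So $w$ is $\epsilon$-optimal for a data set that differs from the given one in at most $k$ labels.

In both cases, and for logistic regression, $k=d$ takes time $\tilde O(\mathrm{nnz}+\mathrm{poly}(d))$. The regularization may be polynomially small.

### Structured losses

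For $\phi_i(w)=\max_y\{c_{i,y}+x_{i,y}^\top w\}$, a query is one loss-augmented decoding, usually the expensive part of training. Theorem 2 with $k=d$ uses $O(\Lambda^3)$ decodings per example, however many labels $y$ there are.

## 7 Proofs

The analysis in [1] bounds the dual increase from below by the duality gap, with a factor that depends on the condition number. Lemma 1 plays the same role here. It clips each example's share of the gap, as in (2), and the factor becomes an absolute constant. Theorems 1 and 2 follow by removing the clipped examples at each level.

### 7.1 Proof of Theorem 1

Let $\delta'=\delta/(10^5J)$.

**Lemma 1.** *Consider a state with $0\le u_i\le2$, and suppose that $1/d\le p_i\le1$ and $\epsilon/22\le\Gamma\le1$. With probability at least $1-\delta'$, each example $i$ lies in at most $2mp_i$ of the sets $S_t$, and Epoch$(\Gamma,p)$ does one of the following:*

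- *it returns an acceptable point of $B$;*
- *it produces a state whose dual value is larger by at least $\Gamma/400$.*

**Proof.** We have $mp_i\ge C\Lambda$. By the Chernoff bound, the claim about the sets $S_t$ fails with probability at most $ne^{-C\Lambda/3}$.

*Few hits.* Since $a_{i,t}(z_t)=\phi_i(z_t)$, we have $\Delta_t(z_t)=\sum_{i\in S_t}G_i(z_t)/p_i$. Condition on the past, and suppose that $z_t$ is not acceptable. If $G_i(z_t)>\Gamma$ for some $i$ with $p_i=1$, then round $t$ is certainly a hit. Otherwise consider
$$Y=\sum_{i\in S_t}\min\Big\{\frac{G_i(z_t)}{p_i\Gamma},\,1\Big\}\le\frac{\Delta_t(z_t)}\Gamma .$$
This is a sum of independent $[0,1]$-valued variables, with mean $\mu>4$ and variance at most $\mu$. Chebyshev's inequality gives $\Pr[Y<1]\le\mu/(\mu-1)^2<1/2$.

So every unacceptable round is a hit with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability of having at least $m/2$ unacceptable rounds and fewer than $m/8$ hits is at most $e^{-m/16}$. Outside this event, if there are fewer than $m/8$ hits, then at least half of the $z_t$ are acceptable. The final tests miss them with probability at most $2^{-C\Lambda}$. For large $C$, the three failure probabilities sum to at most $\delta'$.

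*Many hits.* Let $Z_t=\int_Be^{-V_t}$, which is nonincreasing in $t$. In a hit, the affine function $\Delta_t$ is at least $\Gamma$ on a closed halfspace containing $z_t$. Since $z_t$ is a center,
$$Z_t\le\Big(1-\tfrac14(1-e^{-1})\Big)Z_{t-1}\le e^{-1/6}Z_{t-1}.$$
With at least $m/8$ hits, this gives $Z_m\le e^{-m/48}\,\mathrm{vol}(B)$.

We turn this into a pointwise bound. Each $a_{i,t}-a_i$ is $2L$-Lipschitz, so the Lipschitz constant of $V_m$ is at most
$$\frac1\Gamma\sum_i2mp_i\cdot\frac{u_i}{np_i}\cdot2L\le\frac{8mL}\Gamma .$$
Let $R=\sqrt{2\Gamma/\lambda}$ be the radius of $B$, and let $\rho=\min\{1,\Gamma/(3072RL)\}$. Fix $w\in B$. On the set $(1-\rho)w+\rho B\subseteq B$ we have $V_m\le V_m(w)+m/192$, and hence
$$Z_m\ge\rho^d\,e^{-V_m(w)-m/192}\,\mathrm{vol}(B).$$
Since $\log(1/\rho)=O(\Lambda)$, a large $C$ ensures $d\log(1/\rho)\le m/192$. Comparing the two bounds on $Z_m$ gives $V_m(w)\ge m/96$ for every $w\in B$.

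Outside $B$ we have $Q\ge\underline D+\Gamma$ and $V_m\ge0$. Therefore, for all $w\in\mathbb R^d$,
$$\max_{\theta\in[0,1]^m}\Big[Q(w)+\frac1{2m}\sum_t\theta_t\Delta_t(w)\Big]=Q(w)+\frac\Gamma{2m}V_m(w)\ge\underline D+\frac\Gamma{192}.$$
The bracket is convex in $w$ and affine in $\theta$, and the cube is compact. By the minimax theorem, the problem solved in the dual step has value at least $\underline D+\Gamma/192$. The computed $\theta$ thus attains at least $\underline D+\Gamma/400$.

Finally, $\sum_{t:\,i\in S_t}\theta_t/(2mp_i)\le1$. So the new $a_i$ is a convex combination of the old one and tangents of $\phi_i$, and the result is a state. Its lower model is exactly $Q+\frac1{2m}\sum_t\theta_t\Delta_t$. ∎

The next lemma controls deletion and reweighting.

**Lemma 2.** *The protected set has size $O(d\Lambda/\tau)$. Suppose that all nonzero weights lie in $[1/2,3/2]$ and that $z\in B$ is acceptable. Then $|F|\le k/J$ and $F\cap H=\emptyset$. The weights on $H$ change by a vector of norm at most $\eta/J$, and the new state has duality gap at most $11\Gamma$ at $z$.*

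**Proof.** Each insertion multiplies $\det A$ by at least $1+\tau/4$. In total, $\det A$ grows by a factor of at most $(1+nL^2/(\lambda\Gamma))^d$. This bounds $|H|$. Since $A$ only increases, the final matrix satisfies $\alpha_i^\top A^{-1}\alpha_i\le\tau$ for every $i\notin H$ with $u_i>0$.

By (2), no example with $p_i=1$ belongs to $F$, and
$$\sum_{i\in F}p_i\le4,\qquad \sum_{i\notin F}G_i(z)\le4\Gamma. \tag{4}$$
Hence $F\cap H=\emptyset$. If $\bar p=1$ then $F$ is empty, and otherwise $|F|\le4/\bar p=k/J$.

Write $\nu_i=\alpha_i^\top A^{-1}r$ for $i\in H$. The definition of $A$ and the triangle inequality give
$$\sum_{i\in H}\nu_i^2+\lambda\Gamma\|A^{-1}r\|^2=r^\top A^{-1}r\le(2|F|)^2\tau\le(\eta/J)^2. \tag{5}$$
This bounds the change of weights. In particular, no weight more than doubles.

Also $\sum_{i\in H}\nu_i\alpha_i=r-\lambda\Gamma A^{-1}r$. So the minimizer of the new model is $\hat w'=\hat w-(\Gamma/n)A^{-1}r$, and (5) gives $\lambda\|\hat w'-\hat w\|^2\le\Gamma$. By (1) and (4), the new gap at $z$ is at most
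$$2\cdot4\Gamma+\lambda\|z-\hat w\|^2+\lambda\|\hat w-\hat w'\|^2\le11\Gamma. \qquad∎$$

**Proof of Theorem 1.** Suppose that the event of Lemma 1 holds in every epoch. We claim that at the start of each level,
$$\min P_u-\underline D\le22\Gamma,$$
and all nonzero weights lie in $[1/2,3/2]$.

Initially $\underline D=0$ and $\min P\le P(0)\le1$, so the claim holds. If it holds at some level, that level has at most $8800$ dual steps, because $\underline D\le\min P_u$. The level therefore ends with an acceptable point. By Lemma 2 the gap is then at most $11\Gamma$, which is $22$ times the next level. The surviving weights have moved by a total norm of at most $J\cdot\eta/J\le1/2$. This proves the claim.

There are at most $8801J$ epochs, so Lemma 1 fails in one of them with probability at most $\delta/10$. At most $J\cdot k/J=k$ examples are deleted, and the final gap is at most $11\cdot2^{-J}\le\epsilon$. One epoch makes at most
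$$2m(\bar pn+|H|)+\lceil C\Lambda\rceil n=O\!\left(\Lambda^2\Big(\frac{nd}k+\frac{d^2k^2}{\eta^2}\Big)\right)$$
queries, and there are $O(\Lambda)$ epochs.

It remains to count operations. We use three facts about a log-concave distribution with mean $\bar x$ and covariance $\Sigma$ [22, 24].

1. Every closed halfspace containing $z$ has mass at least $1/e-\|\Sigma^{-1/2}(z-\bar x)\|$.
2. A sample $X$ satisfies $\Pr\big[\|\Sigma^{-1/2}(X-\bar x)\|>s\sqrt d\,\big]\le e^{1-s}$.
3. Suppose the density is proportional to $e^{-V}$ on a ball of radius $R$, where $V$ is convex and $M$-Lipschitz. Then it can be sampled within total variation $\zeta$ using $\mathrm{poly}(d,\log(2+MR),\log(1/\zeta))$ operations and evaluations of $V$.

An average of independent log-concave samples is log-concave. By facts 1 and 2, the average of $O(d\Lambda^2)$ samples is a center, except with probability $\delta'/m$, including the sampling error. Each $V_t$ is an explicit sum of at most $m$ hinges. So all centers are computed in $\mathrm{poly}(d,\Lambda)$ operations, with no queries. The dual step maximizes an explicit concave quadratic over $[0,1]^m$, which has the same cost by the ellipsoid method.

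In the scan that builds $H$, we estimate $\|A^{-1/2}\alpha_i\|^2$ with a Johnson–Lindenstrauss sketch of $O(\Lambda)$ rows, redrawn after each insertion. All estimates in the scan are within a factor of two, except with probability $\delta'$. Over all epochs, the total failure probability stays below $\delta$.

The sets $S_t$ are drawn by geometric skips. Apart from $\mathrm{poly}(d,\Lambda,1/\eta)$ operations, each epoch then spends $O(m\bar p+\Lambda)$ vector operations on each unprotected example. Such an operation costs $O(d)$ in general. For a linear predictor, its cost is proportional to the number of nonzero entries of $x_i$. Summing over examples and epochs gives the stated counts. ∎

### 7.2 Proof of Theorem 2

Let $\tilde P$ be the objective with the frozen losses replaced by their minorants. Lemma 1 does not use nonnegativity of the losses, so it applies to $\tilde P$. A frozen example has $G_i=0$, and its minorant never changes again.

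When a level ends, freezing $F$ leaves $Q$ unchanged. By (1) and (4), the new objective satisfies $\tilde P(z)-\underline D\le5\Gamma$, and $|F|\le k/J$ as before. The induction and the counts of Section 7.1 therefore apply with $H=\emptyset$.

The dual value starts at zero and never decreases. Since $b_i\le-\phi_i^*(-\alpha_i)$, we obtain $D(\alpha)\ge\underline D\ge0$ and $\mathrm{Gap}_E(w,\alpha)\le\tilde P(w)-\underline D\le\epsilon$.

For the last claim, let $w^*$ minimize $P$, and put $X=P(w)-P(w^*)$. The function $P-\tilde P$ is $(2kL/n)$-Lipschitz, and $P$ is $\lambda$-strongly convex. Hence
$$X\le\epsilon+\frac{2kL}n\|w-w^*\|\le\epsilon+\frac{2kL}n\sqrt{\frac{2X}\lambda}\le\epsilon+\frac X2+\frac{4k^2L^2}{\lambda n^2}.\qquad∎$$

### 7.3 Proof of Theorem 3

The instance is a graph. Each node carries a hidden direction, and each edge is a linear inequality held by a random example. An edge can be found only after one of its endpoints is known, and finding it takes about one pass.

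Hiding an edge that has slack $s$ uses about $1/s$ dimensions. A single chain of tight edges is broken by one deletion, while $k$ tight chains use too many dimensions. We therefore back up each tight chain by two chains of twice the slack, four chains of four times the slack, and so on.

**The graph.** Set
$$q=\lceil\log_2(20d)\rceil,\qquad K=4kq,\qquad \sigma=\frac1{12q(2K+\ell)},\qquad \kappa^2=\frac{4\log(80n^3)}d .$$
Let $j_0$ be the least integer with $2^{j_0}>K$.

The graph has junctions $v_0,\dots,v_\ell$. For each $1\le t\le\ell$ and $0\le j\le j_0$, join $v_{t-1}$ to $v_t$ by $2^j$ internally disjoint directed chains of $q$ edges. These are the chains of *class* $j$ in *segment* $t$. Their internal nodes have scale $s_v=2^j\sigma$. The junctions have scale $\sigma$, except that $s_{v_0}=0$. All scales are at most $2K\sigma\le1/12$.

Let $\mathcal V$ be the set of nodes other than $v_0$. Both $q$ and $j_0$ are $O(\log n)$. For small $c$, the definition of $\ell$ therefore gives
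$$\sum_{v\in\mathcal V}\frac1{s_v}\le\frac{\ell q(j_0+1)}\sigma=12\,\ell q^2(j_0+1)(8kq+\ell)\le\frac1{2\kappa^2}. \tag{6}$$
In particular $1/d\le\kappa^2\le1$. The number of edges is at most $4\ell qK\le\ell/\sigma\le d/2$, and so is $|\mathcal V|$. It follows that $4k<n$, $2q\le n$ and $n\ge10$.

**The losses.** Let $(\xi_v)_{v\in\mathcal V}$ be a uniformly random orthonormal system in $\mathbb R^d$. Put $y_v(w)=s_v\,\xi_v^\top w$ and $y_{v_0}\equiv1$. For an edge $e=(v,v')$, define
$$f_e(w)=y_v(w)-y_{v'}(w)-2(s_v+s_{v'}).$$
For $U\subseteq\mathcal V$, define the norm
$$N_U(w)=\max\big\{g^\top w:\ \|g\|\le\kappa,\ \ |\xi_v^\top g|\le\kappa^2\text{ for all }v\in U\big\},$$
and write $N=N_{\mathcal V}$. The subgradients of $N_U$ at $w$ are the maximizers $g$. Let $\Pi_U$ be the projection orthogonal to $\{\xi_v:v\in U\}$. Taking $g$ parallel to $w$, or to $\Pi_Uw$, gives
$$\kappa^2\|w\|\le N(w)\le N_U(w),\qquad \kappa\|\Pi_Uw\|\le N_U(w). \tag{7}$$

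Give each edge an *owner*, chosen independently and uniformly among the $n$ examples, and set
$$\phi_i(w)=\max\Big\{0,\ N(w)-1,\ \max_{e\text{ owned by }i}f_e(w)\Big\}.$$
These losses are convex, nonnegative and $1$-Lipschitz, and $\phi_i(0)\le1$.

Let $w^\circ=\sum_{v\in\mathcal V}\xi_v/s_v$. Then $y_v(w^\circ)=1$ for every node. By (6), $N(w^\circ)\le1/2$ and $\|w^\circ\|\le d$. Consequently, all losses vanish on the ball of radius $1/2$ around $w^\circ$.

Some example owns more than $q$ edges with probability at most
$$n\binom d{q+1}n^{-q-1}\le\frac d{(q+1)!}\le\frac1{20}.$$

**Lemma 3.** *Suppose that no example owns more than $q$ edges, and that $|\xi_{v_\ell}^\top w|\le N(w)$. Then every set $E$ of at most $4k$ examples satisfies $\sum_{i\notin E}\phi_i(w)\ge1/(2q)$.*

**Proof.** If $N(w)\ge2$, every loss is at least $1$. So assume $N(w)<2$, which gives $y_{v_\ell}(w)\le2\sigma\le1/6$.

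Delete the edges owned by $E$. If $K_t$ of them lie in segment $t$, then $\sum_tK_t\le K$. In segment $t$, take the least $j$ with $2^j>K_t$. Then $j\le j_0$ and $2^j\le2K_t+1$, and some chain of class $j$ is intact.

These chains form a path from $v_0$ to $v_\ell$. The scales of its nodes sum to at most $q\sigma(2K+\ell)=1/12$. Summing $f_e$ along the path, the terms $y_v$ telescope:
$$\sum_{e\in\text{path}}f_e(w)\ge1-\frac16-\frac4{12}=\frac12 .$$
Every edge of the path has its owner outside $E$. Each owner $i$ contributes at most $q\,\phi_i(w)$ to the sum. ∎

**An idealized game.** Fix the algorithm's random bits. We run it against a modified oracle that keeps a set of *known* nodes, initially $\{v_0\}$. An unrevealed edge is *active* if one of its endpoints is known.

On a query to example $i$, the oracle reveals the active edges owned by $i$, one at a time, until none remains. Both endpoints of a revealed edge become known. With $U$ the known nodes of $\mathcal V$, the oracle then answers the query for the function
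$$\tilde\phi_i=\max\Big\{0,\ N_U-1,\ \max_{e\text{ revealed and owned by }i}f_e\Big\}.$$

**Lemma 4.** *With probability at least $19/20$, all answers in the idealized game equal the true answers, and the output $w$ satisfies $|\xi_v^\top w|\le N(w)$ for every node $v$ that is still unknown.*

**Proof.** Each answer determines a point $w$ and a vector $h\in\partial\tilde\phi_i(w)$. For a subgradient query, these are the query point and the subgradient of least norm. For a proximal query, they are the returned point and $\beta(x-w)$.

Write $h$ as a convex combination of subgradients of the pieces that attain the maximum. Let $g\in\partial N_U(w)$ be the subgradient used for the piece $N_U-1$, or any subgradient if that piece is unused. Also choose some $g\in\partial N_U(w)$ for the output $w$. All these choices follow a fixed rule based on the revealed information.

The game uses only the vectors of known nodes. Given the owners and the history, each unknown $\xi_v$ is therefore uniform on the unit sphere of the range of $\Pi_U$, whose dimension is at least $d/2$. For any $x$ determined by the history, the spherical cap bound gives
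$$\Pr\big[|\xi_v^\top x|>\kappa\|\Pi_Ux\|\big]\le2e^{-\kappa^2d/4}.$$
There are at most $n^2$ pairs $(w,g)$ and at most $n$ nodes. So, except with probability $4n^3e^{-\kappa^2d/4}=1/20$, every pair and every node unknown at that time satisfy
$$|\xi_v^\top g|\le\kappa^2,\qquad |\xi_v^\top w|\le\kappa\|\Pi_Uw\|.$$

The first inequality makes $g$ feasible in the definition of $N$. Hence $N(w)=N_U(w)$ and $g\in\partial N(w)\subseteq\partial N_U(w)$. The second inequality and (7) then give $|\xi_v^\top w|\le N(w)$.

An unrevealed edge $e=(v,v')$ owned by the queried example has two unknown endpoints. Therefore
$$f_e(w)\le(s_v+s_{v'})\big(N(w)-2\big)<\max\{0,N(w)-1\}.$$
It follows that $\phi_i(w)=\tilde\phi_i(w)$ and $h\in\partial\phi_i(w)\subseteq\partial\tilde\phi_i(w)$. For a subgradient query, $h$ is then the least-norm element of $\partial\phi_i(w)$. For a proximal query, $w$ satisfies the true optimality condition. ∎

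**Lemma 5.** *With probability at least $19/20$, the junction $v_\ell$ is still unknown after $\ell\lfloor n/2\rfloor$ queries of the idealized game.*

**Proof.** Regard the edges at $v_0$ as becoming active during the first query. Call an edge *quick* if it is revealed during the query in which it becomes active, or during one of the next $\lfloor n/2\rfloor-1$ queries.

The owner of an edge is not examined before the edge becomes active. Condition on the history up to that moment, on all the vectors, and on all other owners. The examples queried until the edge is revealed then follow a fixed sequence, and its owner is uniform. So the edge is quick with conditional probability at most $1/2$.

While $v_t$ is unknown, the edges of a chain in segment $t$ can only be revealed in order, each activating the next. The probability that all $q$ edges of a given chain are revealed in this way, and are all quick, is at most $2^{-q}$. There are at most $d$ chains, so with probability at least $19/20$ this happens for none of them.

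The junction $v_t$ first becomes known when some chain of segment $t$ is completed in this way. On the event above, that occurs at least $\lfloor n/2\rfloor$ queries after the first edges of the segment become active. Summing over the $\ell$ segments proves the lemma. ∎

**Proof of Theorem 3.** With probability at least $17/20$, the ownership bound and Lemmas 4 and 5 all hold. Since $\ell n/3\le\ell\lfloor n/2\rfloor$, Lemma 3 then applies to the output $w$. Thus
$$S(E):=\sum_{i\notin E}\phi_i(w)\ge\frac1{2q}\ge\frac1n\qquad\text{whenever }|E|\le4k. \tag{8}$$

Suppose that $w$ has backward error $k$, with weights $u$. The set $E=\{i:u_i<1/2\}$ has at most $4k$ elements, and
$$\frac{S(E)}{2n}\le P_u(w)\le P_u(w^\circ)+\epsilon\le\frac{\lambda d^2}2+\epsilon .$$
Since $\lambda=\epsilon=n^{-6}$ and $d\le n$, this contradicts (8).

Suppose next that $\alpha,E$ satisfy (3), and put $a_i(x)=-\phi_i^*(-\alpha_i)-\alpha_i^\top x$. This minorant of $\phi_i$ is nonpositive on the ball of radius $1/2$ around $w^\circ$, so $a_i(w^\circ)\le-\|\alpha_i\|/2$. From
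$$0\le D(\alpha)\le\frac1n\sum_ia_i(w^\circ)+\frac\lambda2\|w^\circ\|^2$$
we get $\sum_i\|\alpha_i\|\le\lambda nd^2$. By (7), $\|w\|\le d\,N(w)\le d\,(1+S(E))$. Therefore
$$S(E)\le n\epsilon+\sum_{i\notin E}a_i(w)\le n\epsilon+\lambda nd^2\|w-w^\circ\|\le n^{-5}+n^{-2}\big(2+S(E)\big).$$
This gives $S(E)\le4/n^2$, again contradicting (8).

The bound $17/20$ holds for every value of the algorithm's random bits. By averaging, some fixed instance makes the algorithm fail with probability at least $3/4$. ∎
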